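\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lb}{\overline{L}}
\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator{\diam}{diam}
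\DeclareMathOperator{\sign}{sign}

\title{Soft-to-Hard Routing without a Uniform Margin:\\ The Relaxed Limit and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Rastegar2026} proved that the risk $L_\tau$ of a softmax mixture of $K$ experts is within $O(\tau^\alpha)$ of the hard-routing risk $L_0$, and $\Gamma$-converges to it, if outputs are bounded and a margin-tail condition holds uniformly over routers. That condition fails already for affine routers with weights in the unit ball, because the logits of several experts can coincide. We remove it. For routers linear in their weights and any input law, we identify the $\Gamma$-limit as a relaxed risk that routes hard between groups of tied experts and optimizes a soft gate inside each group. Under an anti-concentration condition on the features alone, we prove a two-sided comparison with this limit on the whole parameter space, with optimal exponents. For affine routers, bounded outputs and a bounded density of compact support, the epigraphs converge at rate $\tau^{1/K}$ and the minimum values at rate $\tau^{1/(K-1)}$. The latter rate is attained by trained affine experts in the plane. For arbitrary routers that do satisfy the margin condition, we show that the exact worst-case order of the gap under a $q$th moment bound is $(\tau\log K)^{\alpha(1-2/q)}$. Finally, an exact smoothing identity expands $L_\tau$ to all orders, with all derivatives, at regular routers.
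\end{abstract}

\section{Introduction}

This paper determines the zero-temperature limit of a softmax mixture-of-experts (MoE) objective when the router is allowed to degenerate. Cooling the gate separates two experts only if their logits differ by much more than the temperature. The logits are optimized too, so a group of experts can approach one another as fast as the temperature falls. Such collisions change both the limiting objective and the rate of convergence.

In an MoE model \citep{Jacobs1991,JordanJacobs1994,Shazeer2017}, experts $f_k(x;\theta_k)$ and logits $a_k(x;\phi)$ define the risk
\[
L_\tau(\theta,\phi)=\EE\biggl(Y-\sum_{k=1}^K\frac{e^{a_k(X;\phi)/\tau}}{\sum_\ell e^{a_\ell(X;\phi)/\tau}}\,f_k(X;\theta_k)\biggr)^2 .
\]
The hard risk $L_0$ uses only the expert with the largest logit. Let $\Delta(x;\phi)$ be the gap between the two largest logits. The main results of \citet[Theorems~4.5 and~4.7]{Rastegar2026} assume bounded outputs and
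\begin{equation}\label{eq:margin}
\PP\bigl(\Delta(X;\phi)\le t\bigr)\le C_{\rm mt}t^\alpha\qquad\text{for all $t>0$ and all admissible }\phi .
\end{equation}
They conclude that $\sup|L_\tau-L_0|=O(K\tau^\alpha)$ and that $L_\tau$ $\Gamma$-converges to $L_0$ on compact parameter spaces.

Condition~\eqref{eq:margin} excludes the most common parameter sets. If the logits are affine, it fails on every ball or box around the origin, however regular the data are. The conclusion fails there as well (Example~\ref{ex:gap}). Our main task is to find the statement that replaces it.

\subsection{Contributions}

Our first and main contribution is a soft-to-hard theorem without~\eqref{eq:margin}. For routers linear in their weights, Theorem~\ref{thm:gamma} identifies the $\Gamma$-limit $\Lb$ under an arbitrary input law. Theorem~\ref{thm:main} makes the convergence quantitative for anti-concentrated features. Suppose outputs are bounded and at most $m$ experts collide. Then each of $L_\tau$ and $\Lb$ achieves the value of the other, up to an excess $O(\eps^\alpha)$, after the router is moved by $2\tau\eps^{1-m}$. The case $m=1$ gives back the rate $\tau^\alpha$. The case $m=K$ covers every router and shows that minimum values converge at rate $\tau^{\alpha/(K-1)}$.

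Our second contribution is to show that these exponents are optimal, for every $m$, $K$ and $\alpha\in(0,1]$ (Theorem~\ref{thm:lower}). The slow rate occurs in the classical model. For uniform inputs on a square, affine logits, trained affine experts and a decision-tree teacher, $\min L_\tau\asymp\tau^{1/(K-1)}$ (Theorem~\ref{thm:trained}).

Our third contribution sharpens the earlier theorem on its own ground, for arbitrary routers. Theorem~\ref{thm:sharp} replaces the factor $K$ by $(\log K)^\alpha$ and boundedness by a moment condition, and gives a matching lower bound. Theorem~\ref{thm:gamma}(i) shows that for $\Gamma$-convergence to $L_0$ it is enough that ties have probability zero.

Our fourth contribution replaces the bound by an asymptotic formula. With no assumption beyond second moments, $L_\tau=L_0-\tau\cP+o(\tau)$ with $\cP\ge0$ for almost every choice of router biases (Theorem~\ref{thm:ae}). For piecewise smooth data, the expansion continues to all orders at regular routers and can be differentiated (Theorem~\ref{thm:expansion}). At such routers this proves the gradient and Hessian convergence that \citet[Assumption~5.13]{Rastegar2026} takes as a hypothesis.

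\subsection{Related literature}

The closest work is \citet{Rastegar2026}, from which we take the problem and the reduction of a risk difference to a gate difference. Among later papers, \citet{He2026} prove oracle inequalities for dense and sparse gates, including bounds for piecewise targets, and \citet{TranHuu2026} estimate the volume of neighborhoods of routing discontinuities. \citet{Okazaki2026} use softmax gates with slopes shared within groups to approximate step functions. We know of no earlier description of the variational limit at colliding routers, or of its rate.

Limits of softmax families along diverging parameters belong to the theory of closures of exponential families \citep{CsiszarMatus2005}. Describing a collision by nested clusters is the idea behind the compactification of \citet{FultonMacPherson1994}, which \citet{Lindenbergh2002} adapted to limits of Voronoi diagrams. Section~\ref{sec:geometry} gives a quantitative form of this picture for gates. Replacing a weight vector by a short one that makes the same decisions is in the spirit of \citet{FrankTardos1987}. Encoding a decision list by geometrically growing weights is folklore, and the need for large weights is familiar for threshold gates \citep{Hastad1994}. Measuring variational convergence through epigraphs follows \citet{AttouchWets1991}.

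We also use the Gumbel representation of softmax \citep{McFadden1974}, differentiation through the noise density as in \citet{Berthet2020}, and the ambiguity decomposition of \citet{KroghVedelsby1995}. Interface integrals similar to our $\cP$ give the leading term for semi-discrete entropic transport \citep{Altschuler2022}.

\subsection{Organization}

Section~\ref{sec:setup} sets notation. Section~\ref{sec:geometry} shows how to cluster and compress a router. Section~\ref{sec:limit} proves the limit theorems, and Section~\ref{sec:lower} proves that their rates are optimal. Section~\ref{sec:expansion} derives the expansions. Section~\ref{sec:scope} records what is left open.

\section{Population MoE model and notation}\label{sec:setup}

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. For a vector $y$ of numbers or functions we write $y_{k\ell}=y_k-y_\ell$ and $p_k(y)=e^{y_k}/\sum_\ell e^{y_\ell}$. Let $\sigma(t)=1/(1+e^{-t})$. Throughout, $\zeta$ is a random variable with distribution function $\sigma$, and $G$ is a vector of $K$ independent standard Gumbel variables. Both are independent of $(X,Y)$. We use the standard facts that $\EE|\zeta|=2\log2$, that $G_\ell-G_k$ has the law of $\zeta$ for $k\ne\ell$, and that the index of the largest coordinate of $y+G$ has law $p(y)$.

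A \emph{gate} is a measurable map $g$ from the input space to the probability vectors on $[K]$. Its risk is
\[
\cR_\theta(g)=\EE\Bigl(Y-\sum_kg_k(X)f_k(X;\theta_k)\Bigr)^2 .
\]
Let $\cM(x;\phi)$ be the set of indices maximizing $a_k(x;\phi)$, let $k^\star=\min\cM$, and let $e_k$ be the $k$th unit vector. Then $L_\tau(\theta,\phi)=\cR_\theta(p(a/\tau))$ and $L_0(\theta,\phi)=\cR_\theta(e_{k^\star})$. Put $F_\theta=\max\{|Y|,\max_k|f_k(X;\theta_k)|\}$ and $\tv(g,g')=\frac12\sum_k|g_k-g_k'|$.

\begin{assumption}[Moments]\label{ass:moment}
For some $q\in(2,\infty]$ and $B<\infty$, we have $\|F_\theta\|_{L^q}\le B$ for all $\theta\in\Theta$. We write $\beta=1-2/q$.
\end{assumption}

Bounded outputs correspond to $\beta=1$. The predictions $h,h'$ made by two gates satisfy $|h-h'|\le2F_\theta\tv(g,g')$ and $|2Y-h-h'|\le4F_\theta$. Since $\tv\le1$, H\"older's inequality gives
\begin{equation}\label{eq:risk}
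|\cR_\theta(g)-\cR_\theta(g')|\le8\,\EE\bigl[F_\theta^2\tv(g,g')\bigr]\le8B^2\bigl(\EE\tv(g,g')\bigr)^\beta .
\end{equation}
The first inequality needs only $F_\theta\in L^2$.

A \emph{linear router} is specified by a finite-dimensional normed space $V$ of measurable functions. Its parameter is $\phi\in V^K$, with norm $\|\phi\|=\max_k\|\phi_k\|$, and its logits are $a_k(x;\phi)=\phi_k(x)$. In other words, it is a linear layer on top of arbitrary features. Spaces of affine functions always carry the Euclidean norm of the coefficients. For rates we need the following condition.

\begin{assumption}[Anti-concentration of the features]\label{ass:anti}
There are $\alpha\in(0,1]$ and $C_V<\infty$ such that
\[
\PP\bigl(|u(X)|\le t(1+|v(X)|)\bigr)\le C_Vt^\alpha
\]
for all $t>0$ and all $u,v\in V$ with $\|u\|=1$ and $\|v\|\le1$.
\end{assumption}

Unlike~\eqref{eq:margin}, this excludes no router parameter. When the features are bounded, it is equivalent to a bound $\PP(|u(X)|\le t)\le Ct^\alpha$ for $\|u\|=1$.

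\begin{example}[Standard feature spaces]\label{ex:features}
Suppose $X$ has a bounded density with compact support. Affine functions satisfy Assumption~\ref{ass:anti} with $\alpha=1$. Indeed, a unit affine function either has slope bounded below or stays away from zero on the support.

For the same $X$, every finite-dimensional space of real-analytic functions on $\RR^d$ satisfies the assumption for some $\alpha$. By \citet[Proposition~3.4]{KleinbockMargulis1998}, each point lies in an open ball $U$ with constants $C,\alpha$ such that $\mathrm{Leb}\{x\in U:|u(x)|<t\}\le C(t/\sup_U|u|)^\alpha$ for all nonzero $u\in V$. The quantity $\sup_U|u|$ is a norm on $V$, and finitely many such balls cover the support.

For $X\sim\mathcal N(0,I_d)$, affine functions satisfy the assumption with $\alpha=1$ and an absolute constant. There are independent standard normals $N,N'$ with $u(X)=u_0+u_1N$, $u_0^2+u_1^2=1$ and $1+|v(X)|\le(2+|N'|)\sqrt{1+N^2}$. The ratio $u(X)/\sqrt{1+N^2}$ is the cosine of a translate of $\arctan N$, and $\arctan N$ has a bounded density. Conditioning on $N'$ gives the claim.
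\end{example}

We now define the limit. For $\phi,\psi\in V^K$, let
\begin{equation}\label{eq:relaxed-gate}
g^{\phi,\psi}_k(x)=\frac{\1\{k\in\cM(x;\phi)\}\,e^{\psi_k(x)}}{\sum_{\ell\in\cM(x;\phi)}e^{\psi_\ell(x)}}
=\lim_{s\to\infty}p_k\bigl(s\phi(x)+\psi(x)\bigr).
\end{equation}
The \emph{relaxed risk} is
\[
\Lb(\theta,\phi)=\inf_{\psi\in V^K}\cR_\theta(g^{\phi,\psi}).
\]
Thus $\phi$ selects a set of winners, and an optimized secondary router $\psi$ divides the weight among them. If ties have probability zero, then $\Lb=L_0$.

\section{Collision geometry and router compression}\label{sec:geometry}

The distances between $K$ logit functions can lie on $K-1$ unrelated scales. This section shows that, at accuracy $\eps^\alpha$, a ratio of about $1/\eps$ between consecutive scales is as good as any larger ratio. We consider a linear router satisfying Assumption~\ref{ass:anti} and fix
\[
\eps\in(0,1/4],\qquad \Lambda=1/\eps,\qquad \omega=72\,C_V\eps^\alpha .
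\]

\subsection{Reduction to single interfaces}

For $u,u'\in V$, put $D(u,u')=\EE|\sigma(u(X))-\sigma(u'(X))|$. The first lemma allows us to treat each pair of experts separately.

\begin{lemma}[Pairwise reduction]\label{lem:pair}
For $y,y'\in V^K$, we have $\EE\tv(p(y),p(y'))\le\sum_{k<\ell}D(y_{k\ell},y'_{k\ell})$.
\end{lemma}

\begin{proof}
Fix $x$. The total variation distance is at most the probability that $y(x)+G$ and $y'(x)+G$ have different maximizers. If the two maximizers are $k$ and $\ell$, in either order, then $G_\ell-G_k$ lies between $y_{k\ell}(x)$ and $y'_{k\ell}(x)$. This event has probability $|\sigma(y_{k\ell}(x))-\sigma(y'_{k\ell}(x))|$. Sum over pairs and integrate.
\end{proof}

We say that $u'$ is \emph{aligned} with $u$ if $u'=\lambda u+v$ for some $\lambda\ge1$ and $\|v\|\le12\eps\|\lambda u\|$.

\begin{lemma}[Stability of an interface]\label{lem:aligned}
If $\|u\|\ge\Lambda/4$ and both $u'$ and $u''$ are aligned with $u$, then $D(u',u'')\le\omega$.
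\end{lemma}

\begin{proof}
Write $u'=\lambda u+v$ and $t=12\eps$, so that $\|\lambda u\|\ge1/t$. Set $\hat u=u/\|u\|$ and $\hat v=v/(t\|\lambda u\|)$, and note that $\|\hat v\|\le1$. Since $\sigma(z)=\PP(z+\zeta>0)$,
\begin{align*}
\EE\bigl|\sigma(u')-\1\{u>0\}\bigr|
&\le\PP\bigl(|\lambda u|\le|v|+|\zeta|\bigr)
\le\PP\bigl(|\hat u|\le t(1+|\zeta|)(1+|\hat v|)\bigr)\\
&\le C_Vt^\alpha\,\EE(1+|\zeta|)\le36\,C_V\eps^\alpha .
\end{align*}
The same bound holds for $u''$. Add the two.
\end{proof}

\subsection{Clusters and compression}

We next group the logits so that each group is small compared with its distance to the others. The diameter allowed for a group depends on the number of its members.

\begin{lemma}[Clustering]\label{lem:cluster}
For every $y\in V^n$ there is a partition of $[n]$ into blocks with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every block $I$ satisfies $\diam\{y_k:k\in I\}\le\frac12\Lambda^{|I|-1}$.
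\item If $m\ge1$ and every $m+1$ of the $y_k$ have diameter at least $\Lambda^m$, then every block has at most $m$ elements.
\item Choose one representative in each block, and let $c(k)$ be the representative of the block of $k$. Let $y'_k=y_{c(k)}+\xi_k$, where $\|\xi_k\|\le\Lambda^{|I|-1}$ for $k\in I$. Then $\|y'_k-y_k\|\le\frac32\Lambda^{|I|-1}$ for $k\in I$. For $k,\ell$ in different blocks,
\[
\|y_{k\ell}\|\ge\Lambda/4,\qquad\|y'_{k\ell}-y_{k\ell}\|\le12\eps\|y_{k\ell}\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Start from singletons. Whenever two blocks $I,I'$ contain points at distance at most $\frac14\Lambda^j$, where $j=\max\{|I|,|I'|\}$, merge them. If (a) held before this step, the new block has diameter at most
\[
\Lambda^{j-1}+\tfrac14\Lambda^j\le\tfrac12\Lambda^j .
\]
Since $j\le|I|+|I'|-1$, property (a) is preserved. The first merger to produce more than $m$ elements would have $j\le m$, and hence diameter at most $\frac12\Lambda^m$. This proves (b).

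When no merger is possible, $\|y_{k\ell}\|>\frac14\Lambda^j$ for $k\in I$ and $\ell\in I'\ne I$. The bound on $\|y'_k-y_k\|$ follows from (a). It gives $\|y'_{k\ell}-y_{k\ell}\|\le3\Lambda^{j-1}\le12\eps\|y_{k\ell}\|$.
\end{proof}

Applying the lemma recursively replaces any router by a short one with nearly the same gate.

\begin{proposition}[Compression]\label{prop:compress}
For every $\psi\in V^n$ there is $\psi'\in V^n$ such that $\|\psi'\|\le\Lambda^{n-1}$ and $D(\psi_{k\ell},\psi'_{k\ell})\le\omega$ for all $k,\ell$. For $n=1$ one can take $\psi'=0$.
\end{proposition}

\begin{proof}
We use induction on $n$. If the $\psi_k$ have diameter at most $\Lambda^{n-1}$, take $\psi'_k=\psi_k-\psi_1$. This covers $n=1$.

Otherwise choose $\lambda>1$ so that the points $y_k=(\psi_k-\psi_1)/\lambda$ have diameter $\frac34\Lambda^{n-1}$. Apply Lemma~\ref{lem:cluster} to $y$. By (a), every block has at most $n-1$ elements. On each block $I$, apply the induction hypothesis to the unscaled logits $(\psi_k)_{k\in I}$, and call the result $(\xi_k)_{k\in I}$. Put $\psi'_k=y_{c(k)}+\xi_k$. Then
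\[
\|\psi'_k\|\le\tfrac34\Lambda^{n-1}+\Lambda^{n-2}\le\Lambda^{n-1}.
\]
If $k,\ell$ share a block, then $\psi'_{k\ell}=\xi_{k\ell}$, and the bound on $D$ is the induction hypothesis. If they do not, then $\psi_{k\ell}=\lambda y_{k\ell}$ and $\psi'_{k\ell}$ are both aligned with $y_{k\ell}$ by (c), and Lemma~\ref{lem:aligned} applies.
\end{proof}

\section{The variational zero-temperature limit}\label{sec:limit}

We first settle the direct comparison of $L_\tau$ with $L_0$. We then identify the limit when that comparison is unavailable, and finally prove the rate of convergence to it.

\subsection{The sharp comparison under a margin condition}

The router in this subsection is arbitrary, and $\alpha$ is any positive number.

\begin{theorem}[Worst-case soft--hard gap]\label{thm:sharp}
Under Assumption~\ref{ass:moment} and~\eqref{eq:margin}, for all $\tau>0$,
\[
\sup_{\theta,\phi}|L_\tau-L_0|\le c_\alpha B^2M^\beta,\qquad M:=\min\{1,C_{\rm mt}(\tau\log K)^\alpha\},
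\]
where $c_\alpha$ depends only on $\alpha$. For every choice of $K,\tau,\alpha,q,B,C_{\rm mt}$, some model satisfying the hypotheses has $|L_\tau-L_0|\ge2B^2M^\beta$.
\end{theorem}

\begin{proof}
The total weight of the losing experts satisfies
\[
1-p_{k^\star}(a/\tau)\le\frac{K-1}{K-1+e^{\Delta/\tau}}=\sigma\bigl(\log(K-1)-\Delta/\tau\bigr).
\]
The expectation of the right side is
\[
\PP\bigl(\Delta\le\tau(\zeta+\log(K-1))\bigr)\le C_{\rm mt}(\tau\log K)^\alpha\,\EE\bigl(1+|\zeta|/\log2\bigr)^\alpha ,
\]
and it is also at most $1$. The upper bound follows from~\eqref{eq:risk}.

For the lower bound, let $X\ge0$ have distribution function $\min\{1,C_{\rm mt}t^\alpha\}$. Take $a_1(x)=x$ and $a_k=0$ for $k\ge2$. With $F=BM^{-1/q}\1\{X\le\tau\log K\}$, let $f_1=-F$ and $Y=f_2=\dots=f_K=F$. Where $F\ne0$ we have $p_1\le K/(2K-1)\le2/3$. Hence $L_0-L_\tau=4\EE[F^2(1-p_1^2)]\ge2\EE F^2=2B^2M^\beta$.
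\end{proof}

\subsection{\texorpdfstring{$\Gamma$}{Gamma}-convergence}

The next theorem uses neither Assumption~\ref{ass:moment} nor Assumption~\ref{ass:anti}. Part (ii) allows every input law, including an empirical one. Parameter spaces are metric spaces.

\begin{theorem}[The limit without a margin condition]\label{thm:gamma}
Suppose that $Y\in L^2$ and that each map $\theta\mapsto f_k(\cdot;\theta_k)$ is continuous into $L^2(P_X)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let the router be arbitrary, with $\phi\mapsto a(X;\phi)$ continuous in probability. If $\PP(\Delta(X;\phi)=0)=0$, then $L_{\tau_i}(\theta^i,\phi^i)\to L_0(\theta,\phi)$ whenever $(\theta^i,\phi^i)\to(\theta,\phi)$ and $\tau_i\downarrow0$.
\item Let the router be linear, and let $\Phi\subseteq V^K$ be a convex neighborhood of $0$. Then $L_\tau$ $\Gamma$-converges to $\Lb$ on $\Theta\times\Phi$. In particular, every cluster point of almost minimizers of $L_\tau$ minimizes $\Lb$.
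\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\theta^i,\phi^i)\to(\theta,\phi)$ and $\tau_i\downarrow0$. For every gate $g$,
\[
\bigl|\cR_{\theta^i}(g)^{1/2}-\cR_\theta(g)^{1/2}\bigr|\le\sum_k\|f_k(\cdot;\theta^i_k)-f_k(\cdot;\theta_k)\|_{L^2},
\]
and $\cR_\theta(g)\le4\EE F_\theta^2$. We may therefore take $\theta^i=\theta$.

Let $g^i=p(a(\cdot;\phi^i)/\tau_i)$, and let $\tilde g^i(x)$ be $g^i(x)$ conditioned on $\cM(x;\phi)$. With $k^\star=k^\star(X;\phi)$ we have $g^i_k(X)\le\exp(-a_{k^\star k}(X;\phi^i)/\tau_i)$. This tends to zero in probability on the event $\{k\notin\cM(X;\phi)\}$. Thus $\tv(g^i,\tilde g^i)\to0$ in probability. By~\eqref{eq:risk} and dominated convergence,
\[
L_{\tau_i}(\theta,\phi^i)=\cR_\theta(\tilde g^i)+o(1).
\]
In case (i), $\tilde g^i=e_{k^\star}$ almost surely, which proves the claim. In case (ii), $\tilde g^i=g^{\phi,\phi^i/\tau_i}$, so $\cR_\theta(\tilde g^i)\ge\Lb(\theta,\phi)$. This is the liminf inequality.

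For the recovery sequence, fix $\psi$ and choose $s>0$ with $\psi/s\in\Phi$. By convexity, $\phi^\tau=(1-s\tau)\phi+\tau\psi$ belongs to $\Phi$ for small $\tau$. It tends to $\phi$, and $L_\tau(\theta,\phi^\tau)\to\cR_\theta(g^{\phi,\psi})$ by~\eqref{eq:relaxed-gate}. A diagonal argument along a minimizing sequence of $\psi$ gives a recovery sequence. The assertion about cluster points is a general property of $\Gamma$-convergence \citep{Braides2002}.
\end{proof}

\begin{example}[The hard risk is the wrong limit]\label{ex:gap}
Let $X$ be uniform on $[0,1]$ and $Y=\sigma(X)$. Use two constant experts with values in $[0,1]$ and affine logits in the unit ball. For $\tau\le1$, the choice $f=(1,0)$, $\phi=(\tau x,0)$ gives $L_\tau=0$. A hard predictor takes only two values, while $Y$ has a bounded density. Hence $\inf L_0>0$, and $L_\tau$ does not $\Gamma$-converge to $L_0$ or to its lower semicontinuous envelope.
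\end{example}

\subsection{A quantitative comparison at every router}

Each $L_\tau$ is continuous in $\phi$, while $\Lb$ can jump at a collision. A comparison between them must therefore allow a small displacement of the router. To count the experts that may collide, define
\[
\delta_m(\phi)=\min_{|I|=m+1}\diam\{\phi_k:k\in I\}\quad(1\le m<K),\qquad\delta_K(\phi)=\infty .
\]

\begin{theorem}[Soft-to-hard approximation through collisions]\label{thm:main}
Let the router be linear, and let Assumptions~\ref{ass:moment} and~\ref{ass:anti} hold. Fix $m\in[K]$, $\tau>0$ and $\eps\in(0,1/4]$, and set
\[
r=2\tau\eps^{1-m},\qquad\mathcal E=8B^2\bigl(36K^2C_V\eps^\alpha\bigr)^\beta .
\]
For every $\theta$ and every $\phi\in V^K$ with $\delta_m(\phi)\ge\tau\eps^{-m}$,
\begin{align}
\inf_{\|\phi'-\phi\|\le r}\Lb(\theta,\phi')&\le L_\tau(\theta,\phi)+\mathcal E,\label{eq:main1}\\
\inf_{\|\phi'-\phi\|\le r}L_\tau(\theta,\phi')&\le\Lb(\theta,\phi)+\mathcal E.\label{eq:main2}
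\end{align}
For $m=K$ there is no restriction on $\phi$. For $m=1$ one can take $\phi'=\phi$, and the conclusion is $|L_\tau(\theta,\phi)-L_0(\theta,\phi)|\le\mathcal E$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pair} and~\eqref{eq:risk}, any $w,w'\in V^K$ satisfy
\begin{equation}\label{eq:criterion}
\max_{k,\ell}D(w_{k\ell},w'_{k\ell})\le\omega\quad\Longrightarrow\quad|\cR_\theta(p(w))-\cR_\theta(p(w'))|\le\mathcal E .
\end{equation}
Apply Lemma~\ref{lem:cluster} to $y=\phi/\tau$. By (b), each block has at most $m$ elements. Every $y'$ of the form in (c) therefore satisfies $\|\tau y'-\phi\|\le\frac32\tau\Lambda^{m-1}\le r$.

To prove~\eqref{eq:main1}, we collapse each block. Put $y'_k=y_{c(k)}$, $\phi'=\tau y'$ and $w=sy'+y$ with $s>0$. Within a block, $w_{k\ell}=y_{k\ell}$. Across blocks,
\[
w_{k\ell}=(1+s)y_{k\ell}+s(y'_{k\ell}-y_{k\ell})
\]
is aligned with $y_{k\ell}$ by (c). Lemma~\ref{lem:aligned} and~\eqref{eq:criterion} give $\cR_\theta(p(w))\le L_\tau(\theta,\phi)+\mathcal E$. As $s\to\infty$, the left side tends to $\cR_\theta(g^{\phi',y})\ge\Lb(\theta,\phi')$.

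To prove~\eqref{eq:main2}, we place a compressed router inside each block. Fix $\psi\in V^K$ and put $w=sy+\psi$. For all large $s$, the difference $w_{k\ell}$ is aligned with $y_{k\ell}$ whenever $k,\ell$ lie in different blocks. On each block $I$, apply Proposition~\ref{prop:compress} to $(w_k)_{k\in I}$, and call the result $(\xi_k)_{k\in I}$. Put $y'_k=y_{c(k)}+\xi_k$. Then $D(y'_{k\ell},w_{k\ell})\le\omega$ for every pair. Within a block this holds by the choice of $\xi$, and across blocks it holds by (c) and Lemma~\ref{lem:aligned}. Consequently,
\[
\inf_{\|\phi'-\phi\|\le r}L_\tau(\theta,\phi')\le L_\tau(\theta,\tau y')\le\cR_\theta(p(sy+\psi))+\mathcal E .
\]
Let $s\to\infty$, and then take the infimum over $\psi$.

If $m=1$, all blocks are singletons, so $y'=y$ in both constructions. The $\phi_k$ are then distinct. Assumption~\ref{ass:anti} shows that ties have probability zero, so $\Lb(\theta,\phi)=L_0(\theta,\phi)$.
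\end{proof}

Two choices of $\eps$ turn the theorem into rates for the variational problem.

\begin{corollary}[Epigraphs and minimum values]\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, put $\gamma=\alpha\beta$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item As $\tau\downarrow0$, the Hausdorff distance in $V^K\times\RR$ between the epigraphs of $L_\tau(\theta,\cdot)$ and $\Lb(\theta,\cdot)$ is $O(\tau^{\gamma/(K-1+\gamma)})$, uniformly in $\theta$.
\item If $\Phi$ contains the closed ball of radius $R$ about $0$ and $2\tau/R\le4^{1-K}$, then
\[
0\le\inf_{\Theta\times\Phi}L_\tau-\inf_{\Theta\times\Phi}\Lb\le8B^2(36K^2C_V)^\beta\,(2\tau/R)^{\gamma/(K-1)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $m=K$. For (i), choose $\eps=\tau^{1/(K-1+\gamma)}$, so that $r$ and $\mathcal E$ both have the stated order. If $(\phi,t)$ lies in one epigraph, then $(\phi',t+2\mathcal E)$ lies in the other for some $\phi'$ within distance $r$ of $\phi$.

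For (ii), note that $\Lb(\theta,0)=\inf_\psi\cR_\theta(p(\psi))$. This is a lower bound for $L_\tau(\theta,\phi)$ and, by~\eqref{eq:relaxed-gate}, for $\Lb(\theta,\phi)$. Hence $\inf\Lb=\inf_\theta\Lb(\theta,0)\le\inf L_\tau$. Now apply~\eqref{eq:main2} at $\phi=0$ with $\eps=(2\tau/R)^{1/(K-1)}$, for which $r=R$.
\end{proof}

\section{A staircase calculation for optimality}\label{sec:lower}

The compression argument spends a factor $1/\eps$ on each additional expert. We show that this cost is real. If one interface ends on another at a right angle, a softmax gate can reproduce the junction only by giving the two interfaces very different slopes. A chain of such junctions multiplies the ratios.

\subsection{Setup and the junction estimate}

Fix $\alpha\in(0,1]$. Let $X_1,X_2$ be independent on $[0,K]$, each with density proportional to $\operatorname{dist}(x,\mathbb Z)^{\alpha-1}$. For $\alpha=1$, this is the uniform law on the square. Let $V$ be the affine functions. Intervals of length $t$ have probability $O(t^\alpha)$. Conditioning on one coordinate, the first argument of Example~\ref{ex:features} therefore gives Assumption~\ref{ass:anti}. Constants in this section may depend on $K$, $\alpha$ and $q$.

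Put $z_k(x)=k-x_1$ for odd $k$ and $z_k(x)=k-x_2$ for even $k$, so that $z_{k+2}=z_k+2$. For $2\le n\le K$, define the decision list
\[
\kappa(x)=\min\bigl(\{k<n:z_k(x)>0\}\cup\{n\}\bigr).
\]
Let $\psi^s_k=s^{n-k}z_k$ for $k<n$ and $\psi^s_k=0$ for $k\ge n$. For almost every $x$,
\begin{equation}\label{eq:list}
\psi^s_{\kappa(x)}(x)-\psi^s_j(x)\to\infty\quad\text{as }s\to\infty,\qquad j\in[n]\setminus\{\kappa(x)\}.
\end{equation}

Call $(k,\ell)$ \emph{adjacent} if $\ell\in\{k+1,k+2\}$ and $\ell\le n$. Put $Z_{k,k+1}=[\frac15,\frac45]$ and $Z_{k,k+2}=[-\frac45,-\frac15]$. For $0<\eta\le1/20$ and $u\in V^K$, let
\[
T_{k\ell}=\{0<|z_k|<\eta,\ z_{k+1}\in Z_{k\ell}\},\qquad
N_{k\ell}(u)=\{x\in T_{k\ell}:\sign(z_k(x))\,u_{k\ell}(x)\le1\}.
\]
The strip $T_{k\ell}$ lies inside the square, and $z_j<0$ on it for all $j<k$. Hence $\kappa=k$ on its half $\{z_k>0\}$ and $\kappa=\ell$ on its other half. In particular,
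\begin{equation}\label{eq:bad}
1-p_\kappa(u)\ge\sigma(-1)\qquad\text{on }N_{k\ell}(u).
\end{equation}

\begin{lemma}[Cost of a chain of junctions]\label{lem:stair}
There is $c_0>0$, independent of $\eta$ and $u$, with the following property. If $\|u_{12}\|\le(30\eta)^{1-n}$, then $\PP(N_{k\ell}(u))\ge c_0\eta^\alpha$ for some adjacent pair.
\end{lemma}

\begin{proof}
Choose $c_0$ so that $\PP(0<\pm z_k<\eta)\,\PP(z_{k+1}\in Z)\ge c_0\eta^\alpha$ for both signs, all adjacent pairs, and both outer thirds $Z$ of $Z_{k\ell}$. Suppose that every $N_{k\ell}(u)$ has probability less than $c_0\eta^\alpha$.

Fix an adjacent pair and write $u_{k\ell}=Az_k+A'z_{k+1}+A''$. The variables $z_k(X)$ and $z_{k+1}(X)$ are independent. By Fubini's theorem, each outer third contains a value $t$ for which neither half of the section $T_{k\ell}\cap\{z_{k+1}=t\}$ is contained in $N_{k\ell}(u)$. On this section, $u_{k\ell}>1$ at a point with $z_k\in(0,\eta)$, and $u_{k\ell}<-1$ at a point with $z_k\in(-\eta,0)$. It follows that $A>1/\eta$. Since $u_{k\ell}$ vanishes between these points, $|A't+A''|\le A\eta$. The two values of $t$ are at least $1/5$ apart, so
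\begin{equation}\label{eq:slopes}
A>1/\eta,\qquad|A'|\le10\eta A .
\end{equation}

Let $(A_k,A'_k)$ be the coefficients for the pair $(k,k+1)$, and let $(\tilde A_k,\tilde A'_k)$ be those for $(k,k+2)$. For $k\le n-2$, the identities $u_{k,k+2}=u_{k,k+1}+u_{k+1,k+2}$ and $z_{k+2}=z_k+2$ give
\[
\tilde A_k=A_k+A'_{k+1},\qquad\tilde A'_k=A'_k+A_{k+1}.
\]
By~\eqref{eq:slopes},
\[
A_{k+1}\le10\eta(\tilde A_k+A_k)\le20\eta A_k+100\eta^2A_{k+1}.
\]
Since $100\eta^2\le1/4$, we obtain $A_{k+1}\le30\eta A_k$. Therefore $\|u_{12}\|\ge A_1\ge(30\eta)^{2-n}A_{n-1}>(30\eta)^{1-n}$, a contradiction.
\end{proof}

\subsection{Lower bounds}

We first use fixed experts, which lets us treat all the exponents at once.

\begin{theorem}[Optimality of the exponents]\label{thm:lower}
Fix $K$, $m\in[K]$, $\alpha\in(0,1]$ and $q\in(2,\infty]$, and use the input law and router above. There is $c>0$ such that the following holds for all $B,\tau>0$ and $\eps\in(0,1/4]$. Some response and experts satisfying Assumption~\ref{ass:moment}, and some $\phi$ with $\delta_m(\phi)\ge\tau\eps^{-m}$, have
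\[
\Lb(\theta,\phi)=0,\qquad\inf_{\|\phi'-\phi\|\le2\tau\eps^{1-m}}L_\tau(\theta,\phi')\ge cB^2\eps^{\alpha\beta}.
\]
For $m=K$ one can take $\phi=0$. Consequently, both exponents in Corollary~\ref{cor:rates} are optimal over models satisfying its hypotheses.
\end{theorem}

\begin{proof}
Let $n=\min\{m+1,K\}$ and $\eta=\eps/120$. Let $T$ be the union of the strips $T_{k\ell}$, so that $\PP(T)\le C\eta^\alpha$. Take
\[
Y=0,\qquad f_k=B\,\PP(T)^{-1/q}\,\1_T\,\1\{\kappa\ne k\}.
\]
Assumption~\ref{ass:moment} holds, and $\cR_\theta(g)=B^2\PP(T)^{-2/q}\,\EE[\1_T(1-g_\kappa)^2]$.

If $m=K$, let $\phi=0$. If $m<K$, put $\delta=\tau\eps^{-m}$ and let
\[
\phi_1=\delta z_1,\qquad\phi_2=\dots=\phi_n=0,\qquad\phi_k=-k\delta\quad(k>n).
\]
In the second case only $m$ of the logits coincide, and $\delta_m(\phi)\ge\delta$. The set $\cM(x;\phi)$ is then $\{1\}$ where $z_1>0$ and $\{2,\dots,n\}$ where $z_1<0$. In both cases $\kappa\in\cM\subseteq[n]$ almost everywhere. By~\eqref{eq:list}, $g^{\phi,\psi^s}\to e_\kappa$, so $\Lb(\theta,\phi)=0$.

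Let $\|\phi'-\phi\|\le2\tau\eps^{1-m}$ and $u=\phi'/\tau$. Then $\|u_{12}\|\le4\eps^{1-K}$ if $m=K$, and $\|u_{12}\|\le(\sqrt2+4\eps)\eps^{-m}$ otherwise. In both cases $\|u_{12}\|\le4\eps^{1-n}\le(30\eta)^{1-n}$. Lemma~\ref{lem:stair} and~\eqref{eq:bad} give
\[
L_\tau(\theta,\phi')\ge B^2(C\eta^\alpha)^{-2/q}\sigma(-1)^2c_0\eta^\alpha=cB^2\eps^{\alpha\beta}.
\]
For the last assertion, take $m=K$ and the two values of $\eps$ used in the proof of Corollary~\ref{cor:rates}. The first bounds from below the distance from $(0,0)$ to the epigraph of $L_\tau$. The second bounds from below the minimum of $L_\tau$ on the ball of radius $R$.
\end{proof}

The rate $\tau^{1/(K-1)}$ is also attained by a single model, independent of $\tau$, in which the experts are trained.

\begin{theorem}[Exact rate for affine experts]\label{thm:trained}
Let $X$ be uniform on $[0,K]^2$, and let $Y=\kappa(X)$ with $n=K$. Let each expert range over a compact set of affine functions containing the constants $1,\dots,K$. Let $\Phi$ be the closed unit ball of affine routers. Then $\inf\Lb=0$ and
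\[
\min_{\Theta\times\Phi}L_\tau\asymp\tau^{1/(K-1)}\qquad(\tau\downarrow0).
\]
\end{theorem}

\begin{proof}
Taking $f_k\equiv k$ and using~\eqref{eq:list} shows that $\inf\Lb=0$. Corollary~\ref{cor:rates}(ii) gives the upper bound. If the lower bound fails, there are $\tau_i\downarrow0$ and parameters with $L_{\tau_i}(\theta^i,\phi^i)=o(\tau_i^{1/(K-1)})$. Put $u^i=\phi^i/\tau_i$, and let $h^i$ be the predictor. We show that $u^i$ must reproduce the staircase, and then apply Lemma~\ref{lem:stair}.

Pass to a subsequence along which the experts converge to affine functions $f_k$ and each $u^i_{k\ell}$ does one of two things. Either it converges, in which case we write $k\sim\ell$, or $\|u^i_{k\ell}\|\to\infty$ and $u^i_{k\ell}/\|u^i_{k\ell}\|$ converges to a unit affine function $v^{k\ell}$. The relation $\sim$ is an equivalence relation, and $v^{k\ell}=-v^{\ell k}$ depends only on the two classes. The open convex sets
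\[
U_k=\{x\in(0,K)^2:v^{k\ell}(x)>0\text{ for all }\ell\not\sim k\}
\]
therefore depend only on the class of $k$, and are disjoint for different classes. They cover the open square outside the zero sets of the $v^{k\ell}$. Indeed, such a point $x$ lies in $U_k$ for any $k$ that maximizes $u^i_k(x)$ infinitely often.

On $U_k$, the predictors converge pointwise to a softmax mixture of the experts in the class of $k$. This limit is continuous, and it equals $\kappa$ almost everywhere by Fatou's lemma. As $U_k$ is connected, the limit is constant. But $\kappa$ takes $K$ values, each with positive probability. Hence there are $K$ classes, all singletons. After relabeling, $U_k$ agrees almost everywhere with the convex set $\{\kappa=k\}$, so it is the interior of that set, and $f_k\equiv k$.

Fix an adjacent pair $(k,\ell)$, an index $j\notin\{k,\ell\}$, and a point $x$ of the segment $\{z_k=0,\ z_{k+1}\in Z_{k\ell}\}$. Near $x$, the sets $U_k$ and $U_\ell$ coincide with $\{z_k>0\}$ and $\{z_k<0\}$. Thus $v^{kj}(x)\ge0$ and $v^{\ell j}(x)\ge0$. If both vanished, $v^{kj}$ would be a positive multiple of $z_k$ and $v^{\ell j}$ a negative multiple. This is impossible, because both are negative on $U_j\ne\emptyset$. By compactness, $\max\{v^{kj},v^{\ell j}\}$ has a positive lower bound on a neighborhood of the segment. There $p_j(u^i)\to0$ uniformly. On a fixed neighborhood of the segment we therefore have, uniformly,
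\[
h^i=k\,\sigma(u^i_{k\ell})+\ell\,\sigma(-u^i_{k\ell})+o(1).
\]

Define $\eta_i\to0$ by $(30\eta_i)^{1-K}=2/\tau_i$. Since $\|u^i_{12}\|\le2/\tau_i$, Lemma~\ref{lem:stair} provides an adjacent pair with $\PP(N_{k\ell}(u^i))\ge c_0\eta_i$. On that set, the last display gives $|h^i-\kappa|\ge\sigma(-1)-o(1)$. The risk is thus at least a constant multiple of $\eta_i\asymp\tau_i^{1/(K-1)}$, a contradiction.
\end{proof}

\section{Expansions and derivative transfer at small temperature}\label{sec:expansion}

We return to arbitrary routers and study the typical case rather than the worst case. Only $F_\theta\in L^2$ is assumed at first.

\subsection{An exact smoothing identity}

For $b\in\RR^K$, let $L_\tau(b)$, $L_0(b)$ and $k^\star_b$ denote the risks and the winner for the shifted logits $a+b$. We suppress $(\theta,\phi)$ and put
\[
J_{k\ell}(b)=\EE\bigl[(f_k-f_\ell)^2\,\1\{k^\star_b=k\}\bigr],\qquad
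\cP(b)=-\sum_{k<\ell}\partial_{b_\ell}J_{k\ell}(b),
\]
the latter wherever the derivatives exist. Raising $b_\ell$ shrinks the cell of $k$, so $\cP\ge0$.

\begin{proposition}[Smoothing identity]\label{prop:identity}
For all $b$ and all $\tau>0$,
\begin{equation}\label{eq:identity}
L_\tau(b)=\EE\Bigl[L_0(b+\tau G)+\sum_{k<\ell}(1-e^{-G_\ell})\,J_{k\ell}(b+\tau G)\Bigr].
\end{equation}
\end{proposition}

\begin{proof}
For any probability vector $p$,
\[
\Bigl(Y-\sum_kp_kf_k\Bigr)^2=\sum_kp_k(Y-f_k)^2-\sum_{k<\ell}p_kp_\ell(f_k-f_\ell)^2 .
\]
The density $\nu(z)=\prod_k\exp(-z_k-e^{-z_k})$ of $G$ is a Schwartz function, and $-\partial_\ell\nu=(1-e^{-z_\ell})\nu$. The Gumbel representation reads $p_k(y)=\int\1\{\arg\max z=k\}\,\nu(z-y)\,dz$. Differentiating in $y_\ell$ for $\ell\ne k$ gives
\[
-p_k(y)p_\ell(y)=\EE\bigl[(1-e^{-G_\ell})\,\1\{\arg\max(y+G)=k\}\bigr].
\]
Substitute both formulas with $y=(a+b)/\tau$ and use Fubini's theorem.
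\end{proof}

Two facts make~\eqref{eq:identity} easy to expand. Integration by parts gives, for every polynomial $\pi$,
\begin{equation}\label{eq:parts}
\EE[(1-e^{-G_\ell})\pi(G)]=\EE[\partial_\ell\pi(G)].
\end{equation}
Also, $L_0$ and $\cP$ are unchanged by a common shift of the biases. The operator $\EE[G]\cdot\nabla_b$ therefore annihilates them wherever they are differentiable.

\begin{theorem}[First-order law for arbitrary data]\label{thm:ae}
Fix $(\theta,\phi)$ with $F_\theta\in L^2$. For Lebesgue-almost every $b$, the number $\cP(b)\in[0,\infty)$ exists and
\[
L_\tau(b)=L_0(b)-\tau\cP(b)+o(\tau).
\]
\end{theorem}

\begin{proof}
We use the theorem of \citet{Mignot1976} in the following form. If $\Psi$ is a finite convex function on $\RR^K$, then for almost every $b$ there is a matrix $A$ such that all elements of $\partial\Psi(b+h)$ lie within $o(|h|)$ of $\nabla\Psi(b)+Ah$.

For an integrable weight $w\ge0$, the function $\Psi(b)=\EE[w\,(\max_k(a_k+b_k)-\max_ka_k)]$ is finite and convex. The vector with coordinates $\EE[w\1\{k^\star_b=k\}]$ is a subgradient at $b$, so it is differentiable almost everywhere as a function of $b$. Taking $w=(Y-f_k)^2$ and $w=(f_k-f_\ell)^2$ shows that $L_0$ and all $J_{k\ell}$ are differentiable at almost every $b$.

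Fix such a $b$. These functions are bounded, so their increments from $b$ to $b+h$ are at most $C|h|$ for all $h$. Since $\EE(1-e^{-G_\ell})=0$, we may subtract $J_{k\ell}(b)$ inside~\eqref{eq:identity}. Dominated convergence and~\eqref{eq:parts} then give
\[
\frac{L_\tau(b)-L_0(b)}{\tau}\to\EE[G]\cdot\nabla L_0(b)+\sum_{k<\ell}\partial_{b_\ell}J_{k\ell}(b)=-\cP(b).\qedhere
\]
\end{proof}

\subsection{All orders at regular routers}

For higher orders we need smoothness. The following condition allows boundaries of the support and jumps of the regression function.

\begin{assumption}[Piecewise smooth model]\label{ass:smooth}
The parameter $\vartheta=(\theta,\phi)$ ranges over an open subset of a Euclidean space. The functions $f_k$ and $a_k$ are jointly $C^\infty$ in $x\in\RR^d$ and $\vartheta$, and $Y\in L^2$. The input has a density $p_X$ supported on finitely many compact pieces with disjoint interiors. Each piece has the form $Q=\{\rho_1\ge0,\dots,\rho_j\ge0\}$ with $\rho_i\in C^\infty(\RR^d)$, and at each point of $Q$ the vanishing $\rho_i$ have linearly independent gradients. In the interior of each piece, $p_X$ and $\mu(x)=\EE[Y\mid X=x]$ agree with functions in $C^\infty(\RR^d)$.
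\end{assumption}

Call the router \emph{regular} if the following holds for every piece $Q$, every $x\in Q$ and every $k\in\cM(x;\phi)$. The gradients at $x$ of the vanishing $\rho_i$ and of the functions $a_{k\ell}$, $\ell\in\cM(x;\phi)\setminus\{k\}$, are together linearly independent. Junctions of three or more cells are allowed. Regularity is generic: for any $\phi$, the logits $a+b$ are regular for almost every $b$. To see this, apply Sard's theorem to the maps $(a_{k\ell})_{\ell\in I\setminus\{k\}}$, $k\in I\subseteq[K]$, restricted to the interior and to each face of each piece.

\begin{theorem}[Expansion with derivatives]\label{thm:expansion}
Let Assumption~\ref{ass:smooth} hold, and let $\mathcal C$ be a compact set of parameters with regular routers. Then $L_0$ and $\cP$ are $C^\infty$ in $(\vartheta,b)$ near $\mathcal C\times\{0\}$. On $\mathcal C\times\{0\}$,
\begin{equation}\label{eq:perimeter}
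\cP=\sum_{k<\ell}\int_{\{\cM=\{k,\ell\}\}}\frac{(f_k-f_\ell)^2\,p_X}{|\nabla_xa_{k\ell}|}\,d\mathcal H^{d-1}.
\end{equation}
For all integers $N,s\ge0$,
\[
\sup_{\mathcal C}\Bigl|\nabla_\vartheta^s\Bigl(L_\tau-L_0-\sum_{j=1}^N\tau^jL^{(j)}\Bigr)\Bigr|=O(\tau^{N+1}),
\]
where, with derivatives evaluated at $b=0$,
\[
L^{(j)}=\frac{\EE(G\cdot\nabla_b)^jL_0}{j!}-\frac{\EE(G\cdot\nabla_b)^{j-1}\cP}{(j-1)!}.
\]
In particular, $L^{(1)}=-\cP$ and $L^{(2)}=\frac{\pi^2}{12}\sum_k\partial_{b_k}^2L_0$.
\end{theorem}

\begin{proof}
After conditioning on $X$, the functions $L_0-\EE Y^2$ and $J_{k\ell}$ are finite sums of integrals
\[
H(\vartheta,b)=\int_Qw(x,\vartheta)\,\1\{k^\star_b(x)=k\}\,dx
\]
with $w$ smooth. We first show that $H$ is smooth near $(\vartheta_0,0)$ for $\vartheta_0\in\mathcal C$. By a partition of unity, we may assume that $w$ is supported in a small neighborhood of a point $x_0\in Q$. If $k\notin\cM(x_0;\phi_0)$, then $H$ vanishes near $(\vartheta_0,0)$.

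Otherwise take the $\rho_i$ that vanish at $x_0$ and the functions $a_{k\ell}+b_{k\ell}$ for $\ell\in\cM(x_0;\phi_0)\setminus\{k\}$. By regularity and the inverse function theorem, they can be completed by linear functions to coordinates near $x_0$ that depend smoothly on $(\vartheta,b)$. All other constraints hold strictly nearby. Up to a null set, the domain of integration is therefore the fixed set on which the chosen coordinates are positive. The transformed integrand is smooth and compactly supported, so $H$ is smooth. In the coordinates for $(\vartheta_0,0)$, raising $b_\ell$ only replaces the constraint $a_{k\ell}>0$ by $a_{k\ell}>b_\ell$. The coarea formula then gives~\eqref{eq:perimeter}.

By~\eqref{eq:identity}, $L_\tau-\EE Y^2$ is a finite sum of terms $\int H(\vartheta,b)W_\tau(b)\,db$. Here $W_\tau(b)=\tau^{-K}W(b/\tau)$, and $W$ is $\nu$ or $-\partial_\ell\nu$. Choose a smooth cutoff $\chi(b)$, equal to $1$ near $0$, with support so small that $\chi H$ is smooth for $\vartheta$ near $\mathcal C$. The contribution of $1-\chi$ is
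\[
\int_Qw(x,\vartheta)\,S_\tau(a(x;\phi))\,dx,\qquad
S_\tau(y)=\int\1\{\arg\max z=k\}\,[(1-\chi)W_\tau](z-y)\,dz .
\]
Each derivative of $S_\tau$ is bounded by the $L^1$ norm of the corresponding derivative of $(1-\chi)W_\tau$. Since $W$ is a Schwartz function, this norm decays faster than every power of $\tau$. By the chain rule, so does the contribution of $1-\chi$, with all its $\vartheta$-derivatives, uniformly on $\mathcal C$.

For the contribution of $\chi$, apply Taylor's theorem in $b$ to $\nabla_\vartheta^s(\chi H)$. The remainder after order $N$ is at most $C|b|^{N+1}$, and it integrates to $O(\tau^{N+1})$. The terms of order $j$ add up to $\nabla_\vartheta^s$ of
\[
\frac{\tau^j}{j!}\,\EE\Bigl[(G\cdot\nabla_b)^jL_0+\sum_{k<\ell}(1-e^{-G_\ell})(G\cdot\nabla_b)^jJ_{k\ell}\Bigr],
\]
once $\EE Y^2$ is restored. By~\eqref{eq:parts}, this is $L_0$ for $j=0$ and $\tau^jL^{(j)}$ for $j\ge1$. The last two formulas follow from shift invariance and $\operatorname{Var}G_k=\pi^2/6$.
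\end{proof}

\begin{remark}[Derivative transfer and the teacher router]
With $N=0$ and $s=1,2$, the gradients and Hessians of $L_\tau$ converge at rate $O(\tau)$ on $\mathcal C$. This verifies Assumption~5.13 of \citet{Rastegar2026} on compact sets of regular parameters.

Regularity fails when an interface lies along a jump of $\mu$, and the conclusion can then fail too. Let $X$ be uniform on $[-1,1]$, and take $Y=\1\{X>0\}$, $f=(1,0)$ and $a_{12}(x)=x$. Near $b=0$ we have $L_0(b)=|b_{12}|/2$, which is not differentiable. Moreover $L_\tau(0)-L_0(0)=\int_0^1\sigma(-x/\tau)^2dx\sim(\log2-\frac12)\tau$. The positive gaps in the experiments of \citet{Rastegar2026} are measured at routers of this kind. By Theorem~\ref{thm:ae}, a positive first-order gap occurs only on a null set of biases.
\end{remark}

\section{Scope and interpretation}\label{sec:scope}

The results hold at different levels of generality. Theorems~\ref{thm:sharp}, \ref{thm:gamma}(i) and~\ref{thm:ae} need no structure on the router, and Theorem~\ref{thm:expansion} needs smoothness and transversality. The relaxed limit needs a router that is linear in its weights. Its rate needs, in addition, anti-concentration of the features.

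Together they distinguish two regimes. When the logits stay apart, the hard risk is the limit, and the mass near the interfaces sets the error. When the logits can collide, the limit retains soft mixing. A bounded router at temperature $\tau$ must then divide a range of scales of ratio $1/\tau$ among as many as $K-1$ levels, which is the source of the exponent $1/(K-1)$.

Several questions remain. We have not optimized the factor $K^2$ in Theorem~\ref{thm:main}. Our lower bounds use a discontinuous target or discontinuous experts, and faster rates may hold when both are smooth. Finally, all statements concern the objective and its minimizers, not the path taken by a training algorithm.

\end{document}
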